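# Stability of Singular Semidefinite Programs after a Random Perturbation of Any Set of Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a semidefinite program and perturb an arbitrary set of $\nu$ entries of its data, each on its own scale, by independent random variables with unimodal densities bounded by one. The perturbed problem may still be singular. We show that, with probability at least $1-20\nu\epsilon$, no further change of these entries by at most $\epsilon$ on the same scales alters its feasibility, its minimal face, or the dimension of its feasible set. The bound is optimal up to the constant factor, and it does not depend on the size of the problem, on the remaining data, or on the degree of singularity. For feasibility, a bound of the same order holds for linear equations over any closed convex set. This gives a smoothed analysis of the distance to ill-posedness for every closed convex cone and every pattern of perturbed entries. An example shows that no such bound holds if one random variable may enter two entries.

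## 1. Introduction

A *semidefinite program* (SDP) asks for the optimum of a linear function over an affine section of the positive semidefinite cone. Small errors in the data are harmless if the problem and its dual are strictly feasible and the constraints are linearly independent. Otherwise the problem is called *singular*. Facial reduction [3] restores strict feasibility by passing to the *minimal face*, but this face itself depends on the data.

Sekiguchi and Waki [15] showed that the optimal value of a singular SDP can jump when its coefficient matrices are perturbed. In their example from $H_\infty$ control, a relative change of $10^{-16}$ in one entry moves the value from $-\sqrt5$ to $-\sqrt2$. For a strictly feasible primal problem with independent coefficient matrices, they proved continuity when the dual stays feasible, its minimal face varies continuously, and its constraints have constant rank on that face. They also asked which combinatorial structures of the perturbed entries preserve the minimal face.

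For computation, one needs to know how often these conditions hold, and on how large a neighborhood. Perturbing all entries at random does not answer this question, because it destroys the zeros and exact coefficients that make a model singular. If only the uncertain entries are perturbed, the problem may stay singular. The known error bounds then have exponents that are exponentially small in the degree of singularity [18].

The first contribution of this paper is a sharp answer for every set of entries (Theorem 3.1). Suppose that $\nu$ entries are perturbed independently, with unimodal densities bounded by one. Then, except with probability $20\nu\epsilon$, the feasibility, the minimal face and the rank are constant on a whole box of radius $\epsilon$ around the perturbed entries. The expected oscillation of the arctangent of the optimal value on this box is also $O(\nu\epsilon)$. No constraint qualification is assumed.

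The second contribution is a bound of the same order for the solvability of linear equations over any σ-compact convex set (Theorem 3.5). It is a smoothed analysis of Renegar's distance to ill-posedness [12] and of its structured versions [8, 11].

Spielman and Teng [16] proposed zero-preserving and relative perturbations as models for smoothed analysis. The closest earlier results treat linear programs with dense perturbations [4, 7], general cones with centered Gaussian data [1], and sparse linear equations [6]. The general algebraic estimate of [5] grows with the degree of the ill-posed set, and the degrees that occur in SDP are exponentially large [10]. Tang and Lim [19] recently showed that exact SDP feasibility is decidable in expected polynomial time when all entries of the constraint matrices are randomized. They prove that an exponentially small margin is exponentially unlikely, which is a statement of a different kind. We know of no earlier bound that is polynomial in $\nu$ for an arbitrary set of entries, even for linear programs.

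The third contribution is a necessary and sufficient condition for the minimal face and the rank to be locally invariant under perturbations of a given set of entries (Proposition 4.1). When they are invariant, the face is that of an unperturbed system obtained by setting variables to zero and deleting constraints (Corollary 4.2).

Our main tool is a volume estimate for neighborhoods of closed sets in terms of coordinate slices (Lemma 3.7). Estimates by slices go back to Vitushkin; see [21]. The point here is to avoid a factor exponential in the dimension. We do so by representing each box by a lexicographic minimum, a device familiar from LP-type problems [9].

Section 2 fixes the notation. Section 3 states the main result and proves the volume estimate and the bound for solvability. Section 4 treats the minimal face. Applications are given in Section 5 and conclusions in Section 6.

## 2. Preliminaries on Semidefinite Programs and Minimal Faces

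### 2.1. Semidefinite Programs and Entrywise Perturbations

Let $\mathbb S^n_+$ be the cone of positive semidefinite matrices of order $n$, and let $[m]=\{1,\dots,m\}$. We consider

$$\sup\Big\{b^Ty:\ A_0-\sum_{k\in[m]}y_kA_k=Z,\ Z\in\mathbb S^n_+\Big\},\tag{$P$}$$

$$\inf\{A_0\bullet X:\ A_k\bullet X=b_k\ (k\in[m]),\ X\in\mathbb S^n_+\}.\tag{$D$}$$

The *minimal face* of a feasible problem is the smallest face of $\mathbb S^n_+$ containing all feasible $Z$, respectively all feasible $X$. If $F$ is the minimal face of $(D)$, its feasible set has dimension $\dim F-r$, where $r$ is the rank of the linear forms $A_k\bullet X$ on $\operatorname{span}F$. Thus, for a fixed face, the *rank condition* of [15] says that the dimension of the feasible set is constant.

An *entry* is a component of $b$, or a symmetric pair of positions in one of $A_0,\dots,A_m$. We choose any $\nu$ entries and any scales $\sigma_1,\dots,\sigma_\nu>0$. For $t\in\mathbb R^\nu$, the problems $(P_t)$ and $(D_t)$ are obtained by adding $\sigma_it_i$ to the $i$th chosen entry. We write
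$$B(t,\epsilon)=\{t':\|t'-t\|_\infty\le\epsilon\}.$$

### 2.2. A Normal Form and Minimal Faces

Let $C$ be a convex set in a finite-dimensional space, and let $w_i,x_i$ $(i\in[\nu])$ be linear forms on that space. We study the sets

$$Y(t)=\{z\in C:\ x_i(z)=t_iw_i(z)\ \ (i\in[\nu])\}.\tag{1}$$

Every system of linear equations over a convex set, in which each $t_i$ enters at most one coefficient, has this form. Indeed, let $w_i$ be the variable multiplied by $t_i$, and replace the product by a new free variable $x_i$. The resulting equations do not contain $t$ and become part of $C$. A right-hand side is the coefficient of a variable fixed at $1$. If $t_i$ does not occur, we take $w_i=x_i=0$.

For $J\subset[\nu]$, a *$J$-slice* is a set $\{t:t_{J^c}=\tau\}$. We identify it with $\mathbb R^J$, and "almost every slice" refers to Lebesgue measure in $\tau$. On a $J$-slice, (1) is again a system of the same form with $|J|$ parameters, since the other equations can be included in $C$.

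For a convex cone $K$ containing $0$ and a set $Y\subset K$, let $F(Y)$ be the smallest face of $K$ containing $Y$. We use the following standard facts [14, Sections 6 and 18].

**Lemma 2.1.** *Let $N$ be a linear subspace and $Y=K\cap N$. Then*
$$\operatorname{ri}Y=N\cap\operatorname{ri}F(Y),\qquad \operatorname{span}Y=N\cap\operatorname{span}F(Y).$$
*If $Y'\subset Y$ meets $\operatorname{ri}Y$, then $F(Y')=F(Y)$. A linear map sends the relative interior of a convex set onto the relative interior of its image.*

We also need two facts on semialgebraic sets.

**Lemma 2.2.** *Let $A\subset\mathbb R^\nu$ be semialgebraic. Then its boundary has measure zero, and $\overline A\cap\Pi=\overline{A\cap\Pi}$ for almost every $J$-slice $\Pi$.*

The first holds because the boundary has dimension less than $\nu$ [2, Section 2.8]. The second follows from Hardt's theorem [2, Theorem 9.3.2]: near almost every $\tau$, a homeomorphism that preserves each slice makes $A$ a product.

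## 3. Main Result

### 3.1. Stability of Randomly Perturbed Semidefinite Programs

Throughout the paper, $\xi=(\xi_1,\dots,\xi_\nu)$ is a random vector with the following property.

**Condition 1.** *The variables $\xi_i$ are independent, and each has a unimodal density $f_i\le1$.*

All uniform and Gaussian distributions are covered by a suitable choice of the scales $\sigma_i$. No condition is imposed on the SDP.

**Theorem 3.1.** *Assume Condition 1, and let $\epsilon>0$. Let $(Q_t)$ be either of the families $(P_t)$ and $(D_t)$, and let $v(t)\in[-\infty,\infty]$ be its optimal value.*

1. *With probability at least $1-20\nu\epsilon$, there is a neighborhood of $B(\xi,\epsilon)$ on which either all $(Q_t)$ are infeasible, or all $(Q_t)$ are feasible, have the same minimal face, and have feasible sets of the same dimension.*
2. *We have*
$$\mathbb E\Big[\sup_{t\in B(\xi,\epsilon)}\arctan v(t)-\inf_{t\in B(\xi,\epsilon)}\arctan v(t)\Big]\le15\pi\nu\epsilon .$$

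The point $t$ of the box may be chosen adversarially after $\xi$ is known. In the setting of [15] we obtain the following.

**Corollary 3.2.** *Under Condition 1, the following implication holds with probability at least $1-40\nu\epsilon$. If $(P_\xi)$ and $(D_\xi)$ are feasible and one of them is strictly feasible, then the optimal value is continuous at every point of $B(\xi,\epsilon)$.*

We first give two examples. They show that the order $\nu\epsilon$ cannot be improved, and that different entries must receive different random variables.

**Example 3.3.** In $(D)$, let $n=\nu+1$ and $A_0=O$, and write $g_j=X_{jn}$ for $j\in[\nu]$. These variables can take any real values. Impose
$$g_1=t_1,\qquad t_jg_{j-1}-g_j=0\quad(2\le j\le\nu),\qquad g_\nu=0 .$$
Then $(D_t)$ is feasible exactly when $t_1\cdots t_\nu=0$. Let each $\xi_i$ be uniform on $[-\frac12,\frac12]$, and let $\nu\epsilon\le\frac12$. The box $B(\xi,\epsilon)$ contains both feasible and infeasible problems with probability $1-(1-2\epsilon)^\nu\ge\nu\epsilon$. Hence both parts of Theorem 3.1 are sharp up to constant factors.

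**Example 3.4.** We use the sawtooth expansion of the square function; see [20]. For $r\ge1$, consider the linear constraints
$$g_0=t,\qquad h=tg_0,\qquad h\ge g_0-\sum_{j=1}^r4^{-j}g_j,\qquad 0\le g_j\le T(g_{j-1})\quad(j\in[r]),$$
where $T(g)=\min\{2g,2-2g\}$. The single parameter $t$ enters two entries.

Let $q(g)=g-g^2$. Then $4q(g)=T(g)+q(T(g))$, and $g+q(g)$ is strictly increasing on $[0,1]$. Therefore the last group of constraints gives
$$q(g_0)\ge\sum_{j=1}^r4^{-j}g_j+4^{-r}q(g_r),$$
with equality exactly when $g_j=T(g_{j-1})$ for all $j$. The other constraints require $q(t)\le\sum_j4^{-j}g_j$. So the system is feasible exactly when $t\in[0,1]$ and $T^r(t)\in\{0,1\}$, that is, when $t\in2^{-r}\mathbb Z\cap[0,1]$.

For uniform $t\in[0,1]$, the system is almost surely infeasible, yet it is always within $2^{-r-1}$ of a feasible one.

Theorem 3.1 follows from two theorems on the normal form (1). A set is *σ-compact* if it is a countable union of compact sets. Closed sets, open sets and semialgebraic sets have this property.

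**Theorem 3.5.** *Assume Condition 1. Let $C$ be convex and σ-compact, and let $G=\{t:Y(t)\ne\emptyset\}$. Then $B(\xi,\epsilon)$ meets both $G$ and its complement with probability at most $15\nu\epsilon$.*

**Theorem 3.6.** *Assume Condition 1. Let $C=K\cap L$, where $K$ is a semialgebraic convex cone containing $0$ and $L$ is a linear subspace. Put*
$$\ell(t)=\big(F(Y(t)),\ \dim Y(t)\big),$$
*and let $\Sigma$ be the closed set of points at which $\ell$ is not locally constant. Then $B(\xi,\epsilon)$ meets $\Sigma$ with probability at most $20\nu\epsilon$.*

*Proof of Theorem 3.1.* We homogenize the constraints with a variable $z_0\ge0$. They become
$$A_k(t)\bullet X=b_k(t)z_0,\qquad\text{respectively}\qquad z_0A_0(t)-\sum_ky_kA_k(t)=Z,$$
where the second system is read on and above the diagonal. Each $t_i$ enters at most one coefficient. We are therefore in the situation of Theorem 3.6, with $K$ the product of $\mathbb S^n_+$, $\mathbb R_+$ and a linear space.

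The problem $(Q_t)$ is feasible exactly when $z_0$ does not vanish identically on $F(Y(t))$. In that case every point of $\operatorname{ri}Y(t)$ has $z_0>0$ and is a multiple of a feasible point. Hence the factor of $F(Y(t))$ in $\mathbb S^n_+$ is the minimal face of $(Q_t)$, and the feasible set has dimension $\dim Y(t)-1$. If $B(\xi,\epsilon)$ misses $\Sigma$, so does a slightly larger open box, and $\ell$ is constant there by connectedness. This proves part 1.

For part 2, let $v^-$ and $v^+$ be the infimum and supremum of $v$ on the box. Fix $\gamma\in\mathbb R$. Add a variable $s$ and an equation saying that $s$ is the objective value. Require $s<\gamma$ for $(D_t)$, and $s>\gamma$ for $(P_t)$. If $v^-<\gamma<v^+$, the box contains both solvable and unsolvable instances of this system. By Theorem 3.5, this has probability at most $15\nu\epsilon$. Integration against $d\gamma/(1+\gamma^2)$ completes the proof. ∎

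*Proof of Corollary 3.2.* Suppose that part 1 holds for both families and that the hypothesis of the implication is satisfied. Near the box, both problems are feasible and one is strictly feasible, so their values are finite and equal.

Let $F$ be the common minimal face of the problems $(D_t)$. The affine spaces
$$\{X\in\operatorname{span}F:A_k(t)\bullet X=b_k(t)\ (k\in[m])\}$$
are nonempty and have constant dimension. As in [15], the projections onto them are continuous in $t$, because the Moore–Penrose inverse is continuous at constant rank [17]. Thus a feasible point in $\operatorname{ri}F$ is approximated by feasible points of all nearby problems. Such points are dense in the feasible set, so the value of $(D_t)$ is upper semicontinuous. In the same way, the value of $(P_t)$ is lower semicontinuous. ∎

Theorem 3.5 is proved in the next subsection, and Theorem 3.6 in Section 4.

### 3.2. Proof of Theorem 3.5

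We order $\mathbb R^\nu$ lexicographically. A point $a\in A$ is a *corner* of $A$ if it is the lexicographically smallest point of $A$ in some neighborhood of $a$. A corner of $A$ is also a corner of every subset of $A$ that contains it.

**Lemma 3.7.** *Assume Condition 1, and let $A\subset\mathbb R^\nu$ be closed. Suppose that, for every nonempty $J$ and almost every $J$-slice $\Pi$, the set $A\cap\Pi$ has at most $N_{|J|}<\infty$ corners. Then*
$$\Pr\big(B(\xi,\epsilon)\cap A\ne\emptyset\big)\le p_0+\sum_{k=1}^\nu\binom\nu kN_k(2\epsilon)^k(1+2\epsilon)^{\nu-k},$$
*where $p_0=\Pr(\xi\in A)+(1+2\epsilon)^\nu-1$. If $A$ has measure zero, one can take $p_0=0$.*

*Proof.* Let $\hat f_i(s)=\max\{f_i(s-\epsilon),f_i(s),f_i(s+\epsilon)\}$. By unimodality and $f_i\le1$, we have $\int\hat f_i\le1+2\epsilon$.

For $J\subset[\nu]$ and $\omega\in\{\pm1\}^{J^c}$, let $A_{J,\omega}$ be the set of $a\in A$ that are corners of
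$$A\cap\{a':\ \omega_j(a'_j-a_j)\le0\ \ (j\notin J)\}.\tag{2}$$
Let $n_{J,\omega}(\tau)$ be the number of $a\in A_{J,\omega}$ with $a_{J^c}=\tau$. The sets $A_{J,\omega}$ are Borel, so the sets and counting functions obtained from them by projection are Lebesgue measurable.

Suppose that $B(t,\epsilon)$ meets $A$, and let $a$ be the lexicographically smallest point of the compact intersection. Put $J=\{i:|a_i-t_i|<\epsilon\}$, and write $a_{J^c}=t_{J^c}+\epsilon\omega$. Near $a$, the set $A\cap B(t,\epsilon)$ coincides with (2). Hence $a\in A_{J,\omega}$. For given $a$, the coordinates $t_J$ are confined to a box of volume $(2\epsilon)^{|J|}$. Therefore
$$\Pr\big(B(\xi,\epsilon)\cap A\ne\emptyset\big)\le\sum_J(2\epsilon)^{|J|}\int\Big(\sum_\omega n_{J,\omega}(\tau)\Big)\prod_{j\notin J}\hat f_j(\tau_j)\,d\tau .\tag{3}$$

We claim that, for almost every $\tau$, no point is counted for two different $\omega$. Let $a\in A_{J,\omega}\cap A_{J,\omega'}$ with $\omega_j\ne\omega'_j$, and let $\Pi$ be the $(J\cup\{j\})$-slice through $a$. Every point of $\Pi$ satisfies the inequalities in (2) for $\omega$ or for $\omega'$. Hence $a$ is a corner of $A\cap\Pi$. For almost every choice of the coordinates outside $J\cup\{j\}$, this leaves only finitely many values of $a_j$. The claim follows from Fubini's theorem.

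Every point of $A_{J,\omega}$ is a corner of the intersection of $A$ with its own $J$-slice. Thus, for almost every $\tau$, the inner sum in (3) is at most $N_{|J|}$ if $J\ne\emptyset$, and at most $1_A(\tau)$ if $J=\emptyset$. The terms with $J\neq\emptyset$ give the stated sum.

The term with $J=\emptyset$ is at most $\int_A\prod_j\hat f_j$. This is zero if $A$ has measure zero. In general, since $\hat f_j\ge f_j$, it is at most
$$\int_A\prod_jf_j+\int\Big(\prod_j\hat f_j-\prod_jf_j\Big)\le\Pr(\xi\in A)+(1+2\epsilon)^\nu-1.\qquad∎$$

Next we count corners. For a system (1) with $k$ parameters and a vector $c\in\{-1,0,1\}^k$, define
$$H_c=\{t\in\mathbb R^k:\ \operatorname{sgn}w(z)=c\ \text{ for some }z\in Y(t)\}.$$

**Lemma 3.8.** *Let $C$ be any convex set.*

1. *If $c$ has a zero component, then neither $H_c$ nor $\overline{H_c}$ has a corner.*
2. *If $c\in\{\pm1\}^k$, then $H_c$ has at most one corner, and $\overline{H_c}$ has at most $2^{k-1}k!$ corners.*

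*Proof.* If $c_i=0$, a solution with sign vector $c$ has $w_i=x_i=0$ and remains a solution when $t_i$ changes. Both sets are then unions of lines, which proves part 1.

For part 2, we change the signs of some pairs $(w_i,x_i)$ and assume $c=(1,\dots,1)$. We replace $C$ by the set of positive multiples of its points with $w>0$. Then $H_c=\theta(C)$, where $\theta_i=x_i/w_i$. For a positive combination $\sum_r\lambda_rz^r$, the value of $\theta_i$ is the average of the numbers $\theta_i(z^r)$ with weights $\lambda_rw_i(z^r)$.

If $\theta(z')$ is lexicographically smaller than $\theta(z)$, then so is $\theta(z+\lambda z')$ for every $\lambda>0$. This point tends to $\theta(z)$ as $\lambda\to0$. So only the smallest point of $H_c$ can be a corner.

For each $a\in\overline{H_c}$, choose a sequence $z^p\in C$ such that $\theta(z^p)\to a$ and all ratios $w_i(z^p)/w_j(z^p)$ converge in $[0,\infty]$. Write $i\preceq j$ if the limit is finite. This is a total preorder on $[k]$, and there are at most $2^{k-1}k!$ of these. It suffices to show that, if $a$ and a lexicographically smaller point $a'$ have the same preorder, then $a$ is not a corner.

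Let $j$ be the first index with $a'_j\ne a_j$, and let $\hat z^q$ be the sequence chosen for $a'$. Scale both sequences so that $w_j=1$, and put
$$\alpha_i=\lim_pw_i(z^p),\qquad\beta_i=\lim_qw_i(\hat z^q).$$
For each $i$, these limits are both zero, both infinite, or both in $(0,\infty)$. Fix $\lambda>0$ and consider
$$\theta\big(z^p+\lambda\hat z^q+\mu z^r\big)\in H_c,\qquad\mu>0 .$$
Take the limits $p\to\infty$, $q\to\infty$, $\mu\to0$ and $r\to\infty$, in this order.

- If $\alpha_i=\infty$, the $i$th coordinate equals $a_i$ after the first limit.
- If $\alpha_i=0$, it equals $\theta_i(z^r)$ after the second limit, and $a_i$ after the last.
- Otherwise it tends to $(\alpha_ia_i+\lambda\beta_ia'_i)/(\alpha_i+\lambda\beta_i)$.

The limit point belongs to $\overline{H_c}$. It agrees with $a$ before the index $j$ and is smaller at $j$. It tends to $a$ as $\lambda\to0$, so $a$ is not a corner. ∎

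*Proof of Theorem 3.5.* We first show that
$$\Pr\big(\xi\notin G,\ B(\xi,\epsilon)\cap G\ne\emptyset\big)\le(1+6\epsilon)^\nu-1.\tag{4}$$
If $C$ is compact, then $G$ is closed. Its intersection with a $k$-dimensional slice is the union of the sets $H_c$ of the system on that slice. By Lemma 3.8, this intersection has at most $2^k$ corners. Lemma 3.7 with $N_k=2^k$ and the binomial theorem give (4).

In general, $C$ is the union of an increasing sequence of compact convex sets $C_r$, and $G$ is the union of the corresponding sets $G_r$. If the event in (4) occurs for $G$, it occurs for $G_r$ for all large $r$. Fatou's lemma now gives (4).

For the other side, we use duality. By strict separation, $t\notin G_r$ exactly when there is $y\in\mathbb R^\nu$ with $\sum_iy_i(x_i-t_iw_i)>0$ on $C_r$. Thus the complement of $G_r$ is the set of $t$ for which the equations $u_i=t_iy_i$ are solvable in the open convex set
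$$\Big\{(y,u):\ \sum_i\big(y_ix_i(z)-u_iw_i(z)\big)>0\ \text{ for all }z\in C_r\Big\}.$$
This is again a system of the form (1). By (4), the event that $\xi\in G_r$ and $B(\xi,\epsilon)\not\subset G_r$ has probability at most $(1+6\epsilon)^\nu-1$. Fatou's lemma gives the same bound for $G$.

The total probability is at most $2(e^{6\nu\epsilon}-1)$. By convexity, this is at most $15\nu\epsilon$ for $\nu\epsilon\le1/15$. For larger $\nu\epsilon$ there is nothing to prove. ∎

## 4. Behavior of a Minimal Face under Entrywise Perturbations

In this section $C=K\cap L$, $\ell$ and $\Sigma$ are as in Theorem 3.6. Exponentially many faces can occur with positive probability, so we cannot add up one estimate for each face. Instead, we describe the regions on which $\ell$ is constant and count the corners of $\Sigma$ directly.

For $I\subset[\nu]$, define
$$C_I=\{z\in C:\ w_i(z)=x_i(z)=0\ \ (i\in I)\},\qquad \ell_I=\big(F(C_I),\ \dim C_I-|I^c|\big),$$
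and let $R_tz=(x_i(z)-t_iw_i(z))_{i\notin I}$. We call $t$ *$I$-regular* if

- **(R1)** $Y(t)\subset C_I$;
- **(R2)** $R_t(C_I)=\mathbb R^{I^c}$.

Condition (R2) is Robinson's regularity condition [13] relative to $C_I$. Let $\Omega_I$ be the set of $I$-regular points.

**Proposition 4.1.**

1. *For each $I$, we have $\Omega_I=\{t:\ell(t)=\ell_I\}$.*
2. *Almost every $t$ lies in the interior of some $\Omega_I$.*
3. *The function $\ell$ is constant near $t$ if and only if $t$ lies in the interior of some $\Omega_I$. In particular, $\Sigma$ has measure zero.*

*Proof.* 1. Let $t\in\Omega_I$. By (R1), $Y(t)=C_I\cap\ker R_t$. By (R2) and Lemma 2.1, $\ker R_t$ meets $\operatorname{ri}C_I$. Hence $F(Y(t))=F(C_I)$ and
$$\operatorname{span}Y(t)=\ker R_t\cap\operatorname{span}C_I.$$
This space has dimension $\dim C_I-|I^c|$ by (R2). So $\ell(t)=\ell_I$.

Conversely, let $\ell(t)=\ell_I$. Write $F$ for the common face, and put $V=\ker R_t\cap\operatorname{span}C_I$. Every point of $V$ lies in $L\cap\operatorname{span}F$ and satisfies all the equations in (1). Thus $V\subset\operatorname{span}Y(t)$ by Lemma 2.1. On the other hand,
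$$\dim V\ge\dim C_I-|I^c|=\dim Y(t).$$
So $V=\operatorname{span}Y(t)$, which gives (R1), and $R_t$ is surjective on $\operatorname{span}C_I$. A point of $\operatorname{ri}Y(t)$ lies in $C_I\cap\operatorname{ri}F=\operatorname{ri}C_I$ and is mapped to $0$ by $R_t$. The cone $R_t(C_I)$ therefore contains a neighborhood of $0$, which gives (R2).

2. The sets $G_i^\pm=\{t:\pm w_i(z)>0\text{ for some }z\in Y(t)\}$ are semialgebraic. By Lemma 2.2, almost every point lies in an open box $B$ such that each $G_i^\pm$ either contains $B$ or misses it. Let $I$ be the set of indices $i$ for which both $G_i^+$ and $G_i^-$ miss $B$. Then (R1) holds throughout $B$.

Let $t\in B$ and $i\notin I$. Suppose that $B\subset G_i^+$; the other case is symmetric. For small $h$ of either sign, there is $z\in Y(t+he_i)\subset C_I$ with $w_i(z)>0$. It satisfies $R_tz=hw_i(z)e_i$. Hence the convex cone $R_t(C_I)$ contains $\pm e_i$ for every $i\notin I$, and (R2) holds.

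3. If $\ell$ is constant on an open set, then its value there is some $\ell_I$ by parts 1 and 2. By part 1, the open set lies in $\Omega_I$. The converse is immediate from part 1. ∎

For $(D)$, the cones $C_I$ have a combinatorial description. Let $I$ be a set of chosen entries of $A_1,\dots,A_m$. We obtain $(D^I)$ from the unperturbed problem $(D)$ by two operations:

- set $X_{pq}=0$ whenever an entry in $I$ has position $(p,q)$;
- delete every constraint $A_k\bullet X=b_k$ that contains a chosen entry outside $I$.

**Corollary 4.2.** *Suppose that, for all $t'$ near $t$, the problems $(D_{t'})$ are feasible, have the same minimal face $F$, and satisfy the rank condition. Then $F$ is the minimal face of some $(D^I)$. If all nonzero entries of $A_1,\dots,A_m,b$ are chosen, then $F$ consists of the positive semidefinite matrices supported on one principal submatrix.*

*Proof.* Apply Proposition 4.1 to the homogenized system, ignoring chosen entries of $A_0$. By feasibility and (R1), $I$ contains no entry of $b$. For $i\notin I$, the variable $x_i$ is free in $C_I$, which amounts to deleting the constraint in which it occurs. This proves the first assertion.

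In the second case, all remaining constraints of $(D)$ read $0=0$. So $(D^I)$ only fixes some entries of $X$ at zero, and its minimal face is determined by the diagonal entries that are fixed. ∎

We now count the corners of $\Sigma$.

**Lemma 4.3.** *Let $|J|=k\ge1$. For almost every $J$-slice $\Pi$, the set $\Sigma\cap\Pi$ has at most $4^kk!$ corners.*

*Proof.* The sets $\Omega_I$ are semialgebraic. By Lemma 2.2, we may assume that
$$\overline{\mathbb R^\nu\setminus\Omega_I}\cap\Pi=\overline{\Pi\setminus\Omega_I}\qquad\text{for all }I\subset[\nu].\tag{5}$$
The system on $\Pi$ has the same cone $K$, a subspace $L'\subset L$, and the same sets $Y(t)$. We mark its objects with primes.

Let $a$ be a corner of $\Sigma\cap\Pi$. Let $U$ be the set of points of $\Pi$ that are lexicographically smaller than $a$ and lie in a sufficiently small open ball around $a$. Then $U$ is convex, has interior points in $\Pi$, and misses $\Sigma$. So $\ell$ is constant on $U$, and by Proposition 4.1, $U$ lies in the interior of some $\Omega_I$.

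The point $a$ does not lie in this interior. By (5), it is therefore a corner of $\overline{\Pi\setminus\Omega_I}$. Applying Proposition 4.1 to the system on $\Pi$, we see that $U$ meets $\Omega'_{I'}$ for some $I'\subset J$. Since both sets are level sets of $\ell$, we have $\Omega'_{I'}=\Omega_I\cap\Pi$.

We describe the complement of $\Omega'_{I'}$ in $\Pi$. Condition (R1) fails at $t$ exactly when $t\in H_c$ for some $c$ that does not vanish identically on $I'$. Here the sets $H_c$ belong to the system on $\Pi$, and they do not depend on $I'$.

Condition (R2) fails exactly when the convex cone $R_t(C'_{I'})$ lies in a closed half-space through $0$. This means that $t\in H^{I'}_c$ for some $c\neq0$ that vanishes on $I'$. Here $H^{I'}_c$ denotes the set $H_c$ of the dual system $u_i=t_iy_i$ $(i\in J)$ over the convex cone
$$\Big\{(y,u):\ \sum_{i\in J}\big(y_ix_i(z)-u_iw_i(z)\big)\ge0\ \text{ for all }z\in C'_{I'}\Big\}.$$

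Thus $\overline{\Pi\setminus\Omega'_{I'}}$ is a finite union of sets $\overline{H_c}$ and $\overline{H^{I'}_c}$, and $a$ is a corner of one of them. By Lemma 3.8, $c$ has no zero component. In the dual case this forces $I'=\emptyset$.

Hence every corner of $\Sigma\cap\Pi$ is a corner of one of the $2^{k+1}$ sets $\overline{H_c}$ and $\overline{H^\emptyset_c}$ with $c\in\{\pm1\}^J$. By Lemma 3.8, each of them has at most $2^{k-1}k!$ corners. ∎

*Proof of Theorem 3.6.* Put $\delta=\nu\epsilon$. We may assume $\delta\le1/20$. The set $\Sigma$ is closed and has measure zero. By Lemmas 3.7 and 4.3 and the inequality $\binom\nu kk!\le\nu^k$, the probability is at most
$$e^{2\delta}\sum_{k\ge1}(8\delta)^k=\frac{8\delta e^{2\delta}}{1-8\delta}\le20\delta .\qquad∎$$

## 5. Applications to Condition Numbers and Rounding Errors

### 5.1. Distance to Ill-Posedness

Consider a system $Az=b$, $z\in C$, where $C$ is any closed convex set. Choose $\nu$ entries of $(A,b)$ and weights $d_i>0$, and let $0<\sigma\le1$. Add independent centered Gaussian variables of standard deviation $\sigma d_i$ to these entries. Let $\rho$ be the infimum of all $h$ such that a further change of each chosen entry by at most $hd_i$ can reverse the solvability of the system.

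**Corollary 5.1.** *We have*
$$\Pr(\rho<h)\le\frac{6\nu h}{\sigma},\qquad \mathbb E\log^+\frac1\rho\le\log\frac{6\nu}{\sigma}+1 .$$

*Proof.* Apply Theorem 3.5 with the scales $\sqrt{2\pi}\,\sigma d_i$, and note that $15/\sqrt{2\pi}<6$. The second bound follows by integrating $\min\{1,6\nu e^{-s}/\sigma\}$ over $s\ge0$. ∎

If all entries are chosen and $d_i=1$, then $\rho$ is a lower bound for Renegar's distance in the spectral norm. So the corollary covers dense perturbations for every closed convex cone. If the nonzero entries are chosen and the $d_i$ are their absolute values, it covers the relative, zero-preserving model of [16]. There the normwise distance can be zero for every outcome, whereas the componentwise distance $\rho$ is at least $\sigma/(600\nu)$ with probability at least $0.99$.

### 5.2. Rounding Errors and a Control Problem

Theorem 3.1 also applies to finitely many random bits. Let each $\xi'_i$ be independent and uniform on the midpoints of $2^q$ equal subintervals of $[0,1]$. Adding an independent uniform variable of absolute value at most $2^{-q-1}$ gives a uniform variable $\xi_i$ on $[0,1]$. Since $B(\xi',\epsilon)\subset B(\xi,\epsilon+2^{-q-1})$, part 1 holds for $\xi'$ with failure probability at most
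$$20\nu(\epsilon+2^{-q-1}).$$
For any fixed failure probability, $\log_2\nu+O(1)$ random bits per entry therefore suffice to make the minimal face insensitive to errors of one grid step in those entries.

The experiment in [15, Section 5] changes, one at a time, three entries of an $H_\infty$ state feedback problem by the relative amount $10^{-16}$. Suppose that these entries are first drawn independently and uniformly from intervals of relative length $10^{-8}$. By Theorem 3.1, the probability that any such further change alters the feasibility, the minimal face or the rank of the dual problem is at most $6\cdot10^{-7}$. This is a statement about the randomized problem. Its optimal value need not be close to that of the original one.

## 6. Conclusions

We have studied SDPs in which an arbitrary set of $\nu$ entries is perturbed under Condition 1. The perturbed problem may remain singular, but with high probability its feasibility, minimal face and rank are invariant on a box of radius of order $1/\nu$, and this order is optimal. We have also characterized local invariance of the face and the rank, and described the faces that can then occur.

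The *matrix-wise* perturbations of [15], in which one plant parameter enters several entries, are not covered. Example 3.4 shows that they cannot be covered for general SDPs. It remains open whether the special structure of $H_\infty$ problems permits a polynomial bound. Lemma 3.7 offers an approach to this question through counting corners on slices.

## References

1. D. Amelunxen, P. Bürgisser, Probabilistic analysis of the Grassmann condition number, *Found. Comput. Math.* 15 (2015).
2. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
3. J. M. Borwein, H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981).
4. P. Bürgisser, D. Amelunxen, Robust smoothed analysis of a condition number for linear programming, *Math. Program.* 131 (2012).
5. P. Bürgisser, F. Cucker, M. Lotz, The probability that a slightly perturbed numerical analysis problem is difficult, *Math. Comp.* 77 (2008).
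6. D. Cheung, F. Cucker, Smoothed analysis of componentwise condition numbers for sparse matrices, *IMA J. Numer. Anal.* 35 (2015).
7. J. Dunagan, D. A. Spielman, S.-H. Teng, Smoothed analysis of condition numbers and complexity implications for linear programming, *Math. Program.* 126 (2011).
8. A. S. Lewis, The structured distance to ill-posedness for conic systems, *Math. Oper. Res.* 29 (2004).
9. J. Matoušek, M. Sharir, E. Welzl, A subexponential bound for linear programming, *Algorithmica* 16 (1996).
10. J. Nie, K. Ranestad, B. Sturmfels, The algebraic degree of semidefinite programming, *Math. Program.* 122 (2010).
11. J. Peña, A characterization of the distance to infeasibility under block-structured perturbations, *Linear Algebra Appl.* 370 (2003).
12. J. Renegar, Some perturbation theory for linear programming, *Math. Program.* 65 (1994).
13. S. M. Robinson, Stability theory for systems of inequalities. Part I: Linear systems, *SIAM J. Numer. Anal.* 12 (1975).
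14. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
15. Y. Sekiguchi, H. Waki, Perturbation analysis of singular semidefinite programs and its applications to control problems, arXiv:1607.05568.
16. D. A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, *J. ACM* 51 (2004).
17. G. W. Stewart, On the continuity of the generalized inverse, *SIAM J. Appl. Math.* 17 (1969).
18. J. F. Sturm, Error bounds for linear matrix inequalities, *SIAM J. Optim.* 10 (2000).
19. T. Tang, L.-H. Lim, Semidefinite programming is almost always polynomial time, arXiv:2612.27844.
20. D. Yarotsky, Error bounds for approximations with deep ReLU networks, *Neural Networks* 94 (2017).
21. Y. Yomdin, G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.
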